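\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\ef}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{x^{\uparrow}}
\newcommand{\dn}{x^{\downarrow}}

\title{How Much Independence Does the KKL Theorem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kahn, Kalai and Linial (KKL) proved that in every balanced Boolean function of $n$ independent unbiased bits, some player has influence $\Omega(\log n/n)$. For monotone functions the same holds for the player's effect. Gradwohl, Reingold, Yadin and Yehudayoff showed that both statements fail under pairwise independence. We ask for which $k$ they hold for all $k$-wise independent unbiased bits.

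For effect, the threshold is $n/2-n^{3/4+o(1)}$. If $k\ge n/2-n^{3/4}/100$, then every balanced monotone function has a player with effect $\Omega(\log n/n)$. If $k\le n/2-2n^{3/4}\sqrt{\ln n}$ and $n$ is large, then all effects in such a function can be exactly $0$. For influence, we prove that the KKL bound holds for every balanced function under every $(1-\delta)n$-wise independent distribution, where $\delta>0$ is an absolute constant, and we show that it can fail at $k=2n/3-1$.
\end{abstract}

\section{Introduction}

When many players take part in a collective decision, most of them can have only a small impact on it. A basic question is whether the decision can be arranged so that none of them has any impact.

Consider an election between two candidates, each of whom wins with probability $1/2$. The \emph{influence} of a voter is the probability that reversing her vote reverses the outcome. Her \emph{effect} measures how much the probability of the outcome changes when we learn her vote. If the votes are independent and unbiased, the theorem of Kahn, Kalai and Linial \cite{KKL} (henceforth KKL) provides a voter with influence $\Omega(\log n/n)$. If in addition the voting rule is monotone, then effect and influence coincide. The tribes function of Ben-Or and Linial \cite{BL} shows that the order $\log n/n$ is optimal.

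Gradwohl, Reingold, Yadin and Yehudayoff \cite{GRYY} studied what remains of this picture under limited independence. They found that the upper bound on the number of players with large effect needs only pairwise independence. The KKL lower bound needs more: they constructed a pairwise independent distribution and a balanced monotone function with all effects $0$, and gave a similar construction for influence. They left open how general the setting of the KKL theorem can be. We study their question for $k$-wise independent unbiased votes.

\paragraph{Previous Work}
The KKL theorem has been extended to general product spaces \cite{BKKKL}, and to several families of dependent distributions. Graham and Grimmett \cite{GG} proved a version for effect under the FKG lattice condition. O'Donnell and Wimmer \cite{OW} treated the slice and other Schreier graphs. Koehler, Lifshitz, Minzer and Mossel \cite{KLMM} treated bounded-degree Markov random fields with bounded marginals and a log-Sobolev inequality, and Hopkins \cite{Hop} studied high-dimensional expanders. These results do not cover $k$-wise independence. A $0.99n$-wise independent distribution need not have any symmetry or positive correlation, and its support may consist of isolated points of the cube.

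Benjamini, Gurel-Gurevich and Peled \cite{BGP} asked how much independence is needed to determine the expectation of a given monotone function, and exhibited one that needs $k=\Omega(\sqrt n)$. For $k$ linear in $n$, the covering argument of Navon and Samorodnitsky \cite{NS} bounds the $L^2$ norm of a $k$-wise independent density, as observed by Bhangale and Potukuchi \cite{BP}. We use their argument.

\paragraph{Our Results}
For effect in monotone functions, we locate the threshold at $n/2-n^{3/4+o(1)}$, with the second-order term determined up to a factor $O(\sqrt{\log n})$. Above this window the full KKL bound holds, and below it all effects can vanish. Thus the counterexample of \cite{GRYY} extends from $k=2$ almost to $n/2$, and no further. The same window contains the threshold at which $k$-wise independence asymptotically determines the expectation of every monotone function.

For influence, we prove the KKL bound for all balanced functions, monotone or not, under $(1-\delta)n$-wise independence. Here the threshold is at least $2n/3-1$. We do not determine the best $\delta$, which we know only to lie in $(0,1/3]$.

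The two positive results have different proofs. For effect, we trap the distribution between two slightly biased product measures. The resulting error is too large for any single effect, so we estimate the sum of the effects. For influence, the difficulty is that a highly independent distribution can have holes, and the boundary of the function might lie inside them. We show that the holes satisfy a Hardy-type inequality. An induction on scales then shows that a set satisfying this inequality cannot hide the boundary of a balanced function.

\paragraph{Organization}
Section~\ref{sec:main} gives the definitions, the formal statements, two examples and some preliminaries. Section~\ref{sec:effect} proves the results on effect, and Section~\ref{sec:influence} proves the result on influence.

\section{Definitions and Main Results}\label{sec:main}

\subsection{Definitions}

Let $Q=\{-1,1\}^n$, and let $x^i$ denote $x$ with coordinate $i$ reversed. The symbols $\E$, $\Pr$, $\Var$ without a subscript, and the $L^2$ norm $\norm{\cdot}$, refer to a uniform $x\in Q$. A \emph{Boolean function} is a map $f:Q\to\{-1,1\}$. It is \emph{balanced} under $\mu$ if $\E_\mu f=0$.

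\begin{definition}[$k$-wise independence]
A distribution $\mu$ on $Q$ is \emph{$k$-wise independent} if every $k$ coordinates are jointly uniform. In particular, votes are unbiased throughout this paper.
\end{definition}

\begin{definition}[Effect and influence]
The \emph{effect} and the \emph{influence} of player $i$ are
\begin{align*}
\ef_i(f,\mu)&=\big|\Pr_\mu[f=1\mid x_i=1]-\Pr_\mu[f=1\mid x_i=-1]\big|=\big|\E_\mu[fx_i]\big|,\\
I_i(f,\mu)&=\Pr_\mu[f(x)\ne f(x^i)].
\end{align*}
\end{definition}

\subsection{Main Results}

The first two theorems locate the threshold for effect.

\begin{theorem}\label{thm:pos}
For every $v>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $\mu$ be $k$-wise independent with $k\ge n/2-n^{3/4}/100$, and let $f$ be a monotone Boolean function with $\Var_\mu f\ge v$. Then
$$\max_i\ef_i(f,\mu)\ge c\,\frac{\ln n}{n}.$$
\end{theorem}

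\begin{theorem}\label{thm:neg}
Let $n$ be sufficiently large and $k\le n/2-2n^{3/4}\sqrt{\ln n}$. There are a $k$-wise independent $\mu$ and a monotone Boolean function $f$, balanced under $\mu$, such that $\ef_i(f,\mu)=0$ for all $i$.
\end{theorem}

The remaining factor $\sqrt{\ln n}$ corresponds to the gap between the Gilbert--Varshamov bound and the linear programming bound for codes; see Remark~\ref{rem:codes}.

The next theorem concerns influence and does not assume monotonicity. Its case $k=n$ is the KKL theorem.

\begin{theorem}\label{thm:inf}
There is an absolute constant $c>0$ such that for all $1\le k\le n$, every $k$-wise independent $\mu$ and every Boolean function $f$,
$$\max_i I_i(f,\mu)\ge\Big(c\Var_\mu f-(1-k/n)^{1/5}\Big)\frac{\ln n}{n}.$$
In particular, there is an absolute $\delta>0$ such that if $k\ge(1-\delta)n$, then every balanced function has a player with influence $\Omega(\log n/n)$.
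\end{theorem}

Two further statements come out of the proofs. The first concerns the expectation of a monotone function.

\begin{proposition}\label{prop:fool}
If $\mu$ is $k$-wise independent with $k\ge n/2-s$ and $s\ge1$, then every monotone Boolean function $f$ satisfies
$$|\E_\mu f-\E f|=O\Big(\frac{s^2}{n^{3/2}}+\frac{\ln n}{\sqrt n}\Big).$$
For $n,k$ as in Theorem~\ref{thm:neg}, this difference can exceed $0.9$.
\end{proposition}

The second concerns sets of players, the original application of KKL.

\begin{proposition}\label{prop:sets}
(a) Let $\mu$ be $k$-wise independent with $k\ge n/2-o(n)$, and let $f$ be any Boolean function. There are an outcome and a set of $o(n)$ players who, with probability $1-o(1)$ over $x\sim\mu$, can force that outcome by changing their own votes.

(b) For fixed $\eps>0$, large $n$ and $k\le(1/2-\eps)n$, there are a $k$-wise independent $\mu$ and a balanced $f$ such that, at every point of the support of $\mu$, changing $f$ requires changing $\Omega_\eps(n)$ votes.
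\end{proposition}

\subsection{Examples}

Two examples show the limits of Theorem~\ref{thm:inf}. In both, the players are split into $m$ equal blocks, and $y_j$ is the product of the votes in block $j$. Reversing one vote reverses exactly one $y_j$.

First let $m=3$, let $\mu$ be uniform on $\{y_1=y_2=y_3\}$, and let $f$ be the majority of $y_1,y_2,y_3$. The density of $\mu$ is $1+y_1y_2+y_1y_3+y_2y_3$, so $\mu$ is $(2n/3-1)$-wise independent. The function is balanced and all its influences are $0$.

The second example shows that some subtracted term is needed in Theorem~\ref{thm:inf}. Fix $\delta>0$, and choose $m$ so that $d=\lceil2\sqrt m\rceil<\delta m$. Let $w$ be the number of negative $y_j$, let $\Ch_d$ be the Chebyshev polynomial of degree $d$, and put $a=1-\cos(\pi/d)\le2/m$. The function
$$1+(-1)^w\Ch_d\big(1-(w-1)a\big)$$
is nonnegative, is positive at $w=0$, and vanishes at $w=1,2$. Its mean is $1$, and each of its nonconstant monomials involves at least $m-d$ whole blocks. For large $n$ it is therefore the density of a $(1-\delta)n$-wise independent distribution. Let $f=1$ exactly when $w\le1$. All influences are $0$, while the variance of $f$ is a positive number that does not depend on $n$.

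\subsection{Preliminaries}

We write $g=\sum_T\hat g(T)\chi_T$, where $\chi_T=\prod_{i\in T}x_i$, and denote by $g^{\le d}$ and $g^{>d}$ the parts with $|T|\le d$ and $|T|>d$. Put $D_ig(x)=(g(x)-g(x^i))/2$ and $S(x)=\sum_ix_i$. The density of $\mu$ is $\varphi=2^n\mu$. Thus $\mu$ is $k$-wise independent if and only if $\hat\varphi(T)=0$ for $0<|T|\le k$, or equivalently $\E_\mu g=\E g$ whenever $\deg g\le k$. The letter $C$ denotes absolute constants, which may change from line to line.

The three lemmas below are convenient forms of known arguments. The first is the hypercontractive argument of \cite{KKL,Tal}.

\begin{lemma}\label{lem:kkl}
Let $g:Q\to\R$, and suppose $D_ig=a_i+b_i$, where each $a_i$ is supported on a set of measure at most $n^{-1/20}$. Then
$$\Var g\le\frac{C}{\ln n}\sum_i\norm{a_i}^2+2\sum_i\norm{b_i}^2.$$
\end{lemma}

\begin{proof}
We have $\Var g=\sum_i\sum_{T\neq\emptyset}\widehat{D_ig}(T)^2/|T|$. Let $d=(\ln n)/100$. Hypercontractivity and H\"older's inequality give
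$\norm{a_i^{\le d}}^2\le3^d\norm{a_i}_{4/3}^2\le3^dn^{-1/40}\norm{a_i}^2$.
Hence $\sum_{T\ne\emptyset}\hat a_i(T)^2/|T|\le(n^{-1/100}+1/d)\norm{a_i}^2$, and the lemma follows.
\end{proof}

The second is the argument of \cite{NS,BP}. Let $\sigma_jg(x)$ be the average of $g$ over the points at Hamming distance $j$ from $x$.

\begin{lemma}\label{lem:sphere}
Let $\mu$ be $k$-wise independent with $k\ge n/2-s$ and $s\geq1$. If $18s^2/n\le j\le n/2$, then $\norm{\sigma_j\varphi}\le2n$.
\end{lemma}

\begin{proof}
Let $\mathsf A$ be the adjacency operator of the cube, so that $\mathsf A\chi_T=(n-2|T|)\chi_T$. Put
$$\lambda=\sqrt{(j+1)(n-j)}\ge3s,\qquad\alpha=\lambda/(j+1)\le\sqrt n,\qquad g=\sigma_j\varphi+\alpha\sigma_{j+1}\varphi.$$
As $\varphi\ge0$, we have $\mathsf Ag\ge(n-j)\sigma_{j+1}\varphi+\alpha(j+1)\sigma_j\varphi=\lambda g$ pointwise. Also $\hat g(T)=0$ for $0<|T|\le k$. Therefore
$$\lambda\norm g^2\le\E[g\,\mathsf Ag]\le n(1+\alpha)^2+2s\norm g^2.$$
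Since $\lambda-2s\ge1$, this gives $\norm{\sigma_j\varphi}^2\le\norm g^2\le4n^2$.
\end{proof}

For the third, we view a linear code as a family of subsets of $[n]$ closed under symmetric difference. Its distance is the least size of a nonempty member.

\begin{lemma}\label{lem:cosets}
(a) If $s>0$ and $2^\rho\le e^{2s^2/n}$, there is a linear code of dimension $\rho$ and distance greater than $n/2-s$.

(b) Suppose a linear code has dimension $\rho$ and distance greater than $k$, and $2^\rho>\sum_{j\le w}\binom nj$. Then there are two $k$-wise independent distributions whose supports are at distance greater than $w$.
\end{lemma}

\begin{proof}
Part (a) is the Gilbert--Varshamov bound. Choose $\rho$ random generators. Each of the $2^\rho-1$ nontrivial combinations has size at most $n/2-s$ with probability at most $e^{-2s^2/n}$.

For (b), let $H$ be the subgroup of $Q$ on which $\chi_T=1$ for all $T$ in the code. It has measure $2^{-\rho}$, and the uniform distribution on any coset of $H$ is $k$-wise independent. By counting, some point is at distance greater than $w$ from $H$. The same is then true of its entire coset.
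\end{proof}

\section{The Threshold for Effect}\label{sec:effect}

\subsection{Warm-Up: Sets of Players}

We start with Proposition~\ref{prop:sets}, whose short proof shows where $n/2$ comes from.

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
(a) Lemma~\ref{lem:sphere} applies with some $j=o(n)$. Since $\varphi\geq0$, we get $\norm\varphi\le\binom nj\norm{\sigma_j\varphi}=e^{o(n)}$. Choose $\eps=o(1)$ with $e^{-\eps k}\norm\varphi^2=o(1)$, and put each player in a set $R$ independently with probability $\eps$. The density $\varphi_R$ of the votes outside $R$ satisfies
$$\E_R\norm{\varphi_R-1}^2=\sum_{|T|>k}(1-\eps)^{|T|}\hat\varphi(T)^2=o(1).$$
So we can fix $R$ of size $o(n)$ such that the remaining votes are $o(1)$-close to uniform in total variation. Let the players in $R$ vote $1$. By \cite{KKL}, in any Boolean function of uniform bits, some $o(n)$ players can force the likelier outcome with probability $1-o(1)$. Apply this to the restricted function, and add those players to $R$.

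(b) Lemma~\ref{lem:cosets} gives two $k$-wise independent distributions whose supports are at distance $\Omega_\eps(n)$. Let $\mu$ be their average, and let $f(x)$ indicate which support is nearer to $x$.
\end{proof}

For monotone functions the relevant distance is $\sqrt n$, the width of the band of layers that carries most of the mass. The last two lemmas say, up to a logarithm, that $(n/2-s)$-wise independence allows structure at distance $s^2/n$. The two distances agree at $s=n^{3/4}$.

\subsection{Comparison with Product Measures}

Given an integer $r$, let $\up$ be obtained from $x$ by setting each coordinate to $1$ independently with probability $32r/n$. Define $\dn$ in the same way with $-1$.

\begin{lemma}\label{lem:sandwich}
Let $n$ be large, let $\mu$ be $k$-wise independent with $k\ge n/2-s$ and $s\ge1$, and suppose $\max\{18s^2/n,\,100\ln n\}\le r\le\sqrt n$. For every monotone Boolean $f$ and every $q:Q\to[0,n]$ of degree at most $n/8$,
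$$\E[q(x)f(\dn)]-n^{-10}\le\E_\mu[qf]\le\E[q(x)f(\up)]+n^{-10}.$$
\end{lemma}

\begin{proof}
By reflection it suffices to prove the upper bound. Put $m=4r$ and $\eps=4m/n$. Let $U$ be the operator that averages a function over setting each coordinate to $1$ with probability $\eps$, and let $W=Uf$. Then $W$ is monotone, $f\le W$, and $UW(x)\le\E[f(\up)\mid x]$.

Expand $f=\sum_Tc_T\prod_{i\in T}\frac{x_i-\eps}{\sqrt{1-\eps^2}}$ in the orthonormal basis of the product measure with mean $\eps$, so that $\sum c_T^2=1$. The operator $U$ replaces $x_i-\eps$ by $(1-\eps)x_i$. Hence $\widehat W(T)=c_T\big(\frac{1-\eps}{1+\eps}\big)^{|T|/2}$, and
\begin{equation}\label{eq:tail}
\norm{W^{>n/4}}\le e^{-\eps n/4}=e^{-m}.
\end{equation}

Next let $R$ be a uniformly random set of $m$ players, and let $x^R$ be $x$ with the coordinates in $R$ set to $1$. Call $R$ \emph{good} for $x$ if $x^R$ and $x$ differ in at least $r$ coordinates. Define
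$$VF(x)=\E_R\big[\one\{R\text{ is good for }x\}\,F(x^R)\big],\qquad\beta(x)=\Pr_R[R\text{ is not good for }x].$$
Any $m$ votes are uniform under $\mu$, so $\E_\mu\beta=\E\beta\le e^{-m/8}$. The operator $V$ raises degrees by at most $m$. A given point at distance $j$ from $x$ equals $x^R$ with probability at most $\binom mj/\binom nj$, so $|VF|\le\sum_{j=r}^m\binom mj\sigma_j|F|$. Since $\sigma_j$ is self-adjoint, Lemma~\ref{lem:sphere} gives
$$\E_\mu|VF|\le2n\,2^m\norm F,\qquad\E|VF|\le2^m\norm F.$$
The function $q\,V(W^{\le n/4})$ has degree at most $3n/8+m\le k$, so it has the same expectation under both distributions. With \eqref{eq:tail} we get
\begin{equation}\label{eq:fooled}
\big|\E_\mu[q\,VW]-\E[q\,VW]\big|\le n(2n+1)(2/e)^m.
\end{equation}

Finally, $f(x)\le W(x^R)$ for every $R$, so $f\le VW+\beta$. The random set used by $U$ has at least $m$ elements except with probability $e^{-m}$, so monotonicity gives
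$$VW\le\E_RW(x^R)+\beta\le UW+2e^{-m}+\beta.$$
Multiply these two inequalities by $q$, integrate the first against $\mu$ and the second against the uniform distribution, and use \eqref{eq:fooled}. As $m\ge400\ln n$, the errors sum to less than $n^{-10}$.
\end{proof}

For uniform $x$, the density of $\up$ has squared norm $(1+(32r/n)^2)^n$, and the same holds for $\dn$. Both are therefore within total variation distance $O(r/\sqrt n)$ of uniform. Taking $q=1$ and the least admissible $r$ proves the first part of Proposition~\ref{prop:fool}. (If no $r$ is admissible, that statement is trivial.)

\subsection{The Sum of the Effects}

In this subsection and the next, $n$ is large, $\mu$ is as in Theorem~\ref{thm:pos}, and
$$s=n^{3/4}/100,\qquad r=\lceil18s^2/n\rceil,\qquad\Delta=\sqrt n/10.$$
Let $f$ be monotone and nonconstant. A uniformly random increasing path from $(-1,\dots,-1)$ to $(1,\dots,1)$ has exactly one edge on which $f$ changes. Let $\tau$ be the average of $S$ over the two ends of this edge. We take $\tau$ to be independent of all other random variables. The average of $f$ over all permutations of its coordinates is then $\E_\tau\sgn(S(x)-\tau)$.

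\begin{lemma}\label{lem:sum}
$\displaystyle\sum_i\ef_i(f,\mu)\ge\Delta\Pr\big[S>|\tau|+\Delta\big]-n^{-9}$.
\end{lemma}

\begin{proof}
The left side is at least $\E_\mu[fS]$. We write $S$ as a difference of two nonnegative polynomials that are close to its positive and negative parts.

Let $d$ be an odd integer within $1$ of $n^{0.7}$. Let $Y$ be an independent random variable whose density on $[-n,n]$ is proportional to the even polynomial $(\Ch_d(y/n)/y)^{200}$. We have $|\Ch_d(y/n)|=|\sin(d\arcsin(y/n))|$. So this polynomial is at least $(2d/\pi n)^{200}$ for $|y|\le n/d$, and at most $|y|^{-200}$ throughout $[-n,n]$. It follows that $\Pr[|Y|>n^{0.4}]\le n^{-19}$.

On $[-n,n]$ the function $q(t)=\E(t+Y)^+$ is a polynomial of degree at most $200d+2$. It takes values in $[0,n]$, and $q(t)-q(-t)=t$. Put $Z=S(x)+Y$. Lemma~\ref{lem:sandwich}, with the weights $q(S)$ and $q(-S)$, gives
$$\E_\mu[fS]\ge\Lambda(f)-2n^{-10},\qquad\text{where}\quad\Lambda(f)=\E\big[Z^+f(\dn)-Z^-f(\up)\big].$$
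The functional $\Lambda$ is linear and invariant under permutations of the coordinates. Hence $\Lambda(f)=\E_\tau\Lambda(\sgn(S-\tau))$. The reflection $(x,Y)\mapsto(-x,-Y)$ shows that $\Lambda(\sgn(S-t))$ is even in $t$. It is thus enough to prove, for each possible value $t\ge0$ of $\tau$, that
\begin{equation}\label{eq:threshold}
\tfrac12\Lambda(\sgn(S-t))\ge\Delta\Pr[S>t+\Delta]-4n^{-14}.
\end{equation}

The difference $S(\up)-S(x)$ is twice a binomial variable, and its mean is $32r<0.058\sqrt n$. So, outside an event of probability $n^{-15}$,
\begin{equation}\label{eq:typical}
|Y|\le n^{0.4},\qquad S(\up)-S(x)\le0.06\sqrt n,\qquad S(x)-S(\dn)\le0.06\sqrt n.
\end{equation}
When \eqref{eq:typical} holds, $S(x)>t+\Delta$ implies $S(\dn)>t$, and $S(\up)>t$ implies $Z^-\le(\Delta-t)^+$. Using $\E Z^+=\E Z^-$, $\E[Z^+\mid x]\ge S(x)$ and $|Z|\le 2n$, we obtain
\begin{align*}
\tfrac12\Lambda(\sgn(S-t))&=\E\big[Z^+\one\{S(\dn)>t\}\big]-\E\big[Z^-\one\{S(\up)>t\}\big]\\
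&\ge\E\big[S\,\one\{S>t+\Delta\}\big]-(\Delta-t)^+-4n^{-14}.
\end{align*}
For $t\ge\Delta$ this gives \eqref{eq:threshold}. For $t<\Delta$, note that $\E S^+=(1+o(1))\sqrt{n/2\pi}\ge3\Delta$. Therefore $\E[S\,\one\{S>2\Delta\}]\ge\E S^+-\Delta\ge2\Delta$, and \eqref{eq:threshold} follows again.
\end{proof}

\subsection{Effect -- Positive Result}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $M=\max_i\ef_i(f,\mu)$. We may assume $M\le(\ln n)/n$. By Lemma~\ref{lem:sum}, for every $z>0$,
\begin{equation}\label{eq:tau}
\Pr\big[|\tau|\le z\sqrt n\big]\cdot\Pr\big[S>(z+0.1)\sqrt n\big]\le10\sqrt n\,M+n^{-9}.
\end{equation}

We first show that $f$ has small influences under the uniform distribution. Take $z=\frac12\sqrt{\ln n}$. Standard binomial estimates give $\Pr[S>(z\pm0.1)\sqrt n]=n^{-1/8+o(1)}$, so \eqref{eq:tau} yields $\Pr[|\tau|\le z\sqrt n]\le n^{-3/8+o(1)}$. Averaging $f$ over permutations and using \eqref{eq:typical}, we get
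$$\eta:=\E[f(\up)-f(\dn)]\le2\Pr\big[|S-\tau|\le\Delta\big]+2n^{-15}\le n^{-1/8+o(1)}.$$
Apply the lower bound of Lemma~\ref{lem:sandwich} with $q=1+x_i$ and the upper bound with $q=1$. This gives $\E_\mu[fx_i]\ge\E[fx_i]-2\eta-2n^{-10}$. Since $f$ is monotone,
\begin{equation}\label{eq:smallinf}
\Pr[D_if\ne0]=\E[fx_i]\le n^{-1/9}\qquad\text{for all }i.
\end{equation}

Next we show that $\Var f$ is not small. The density of $\up$ has squared norm at most $2$. By Lemma~\ref{lem:sandwich} and Cauchy--Schwarz,
$$v/4\le\Pr_\mu[f=1]\le\Pr[f(\up)=1]+n^{-10}\le\sqrt{2\Pr[f=1]}+n^{-10}.$$
Thus $\Pr[f=1]\ge v^2/64$. The same holds for the value $-1$, so $\Var f\ge v^2/32$.

Finally, we apply the KKL argument to the middle layers only. Let $z_0=100/v$. Let $\theta(x)$ equal $1$ when $|S|\le z_0\sqrt n$, equal $0$ when $|S|\ge2z_0\sqrt n$, and be linear in $|S|$ in between. For $g=\theta f$ we have
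$$\norm{f-g}^2\le z_0^{-2},\qquad D_ig=\theta D_if+f(x^i)D_i\theta,\qquad\sum_i\norm{D_i\theta}^2\le z_0^{-2}.$$
By \eqref{eq:smallinf} and Lemma~\ref{lem:kkl},
$$\frac{v^2}{32}\le2\Var g+2z_0^{-2}\le\frac C{\ln n}\sum_i\norm{\theta D_if}^2+6z_0^{-2}.$$
There are at most $\sqrt n\,2^{n-1}$ edges between the layers $S=t-1$ and $S=t+1$, and $f$ changes on a fraction $\Pr[\tau=t]$ of them. Hence $\sum_i\norm{\theta D_if}^2\le\sqrt n\Pr[|\tau|\le3z_0\sqrt n]$, and so
$$\Pr\big[|\tau|\le3z_0\sqrt n\big]\ge\frac{v^2\ln n}{C\sqrt n}.$$
Substitute this in \eqref{eq:tau} with $z=3z_0$. By the central limit theorem, the second factor there is at least a positive constant depending only on $v$. This gives $M\ge c(\ln n)/n$.
\end{proof}

\subsection{Effect -- Negative Result}

The construction in \cite{GRYY} averages two distributions, on each of which $f$ is constant. We use the same idea, but our $f$ is only nearly constant on each. The next lemma removes the resulting error, at a cost of $O(\sqrt n)$ in independence.

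\begin{lemma}\label{lem:mix}
Let $k\ge1$ and $d=\lceil6\sqrt n\rceil$. Let $f$ be a Boolean function, and let $\mu_+,\mu_-$ be $(k+d)$-wise independent, with $\Pr_{\mu_+}[f=1]\ge63/64$ and $\Pr_{\mu_-}[f=-1]\ge63/64$. Then there is a $k$-wise independent $\mu$ under which $f$ is balanced and all effects are $0$.
\end{lemma}

\begin{proof}
As $\mu$ ranges over the $k$-wise independent distributions, the vector
$$(\E_\mu f,\E_\mu[fx_1],\dots,\E_\mu[fx_n])$$
ranges over a compact convex set. We must show that this set contains $0$. By the separation theorem, it suffices to find, for every $\ell=a_0+\sum_ja_jx_j$ with $\norm\ell=1$, some $\mu$ with $\E_\mu[f\ell]\ge0$.

Consider the Riesz product
$$H=\operatorname{Im}\Big[(1+\mathrm ia_0)\prod_{j=1}^n(1+\mathrm ia_jx_j)\Big].$$
It satisfies $|H|\le\sqrt e$ and $H^{\le1}=\ell$. For $j>d$, the absolute values of its coefficients of degree $j$ sum to at most $\sqrt2\,n^{j/2}/j!\le\sqrt2\cdot2^{-j}$. So $h=H^{\le d}/2$ satisfies $|h|\le1$ and $\E[h\ell]=1/2$. Set
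$$\mu=\frac{1+h}2\,\mu_++\frac{1-h}2\,\mu_-.$$
This measure is nonnegative. It gives every polynomial of degree at most $k$ its uniform expectation, so it is a $k$-wise independent distribution. By Cauchy--Schwarz,
$$\E_\mu[f\ell]\ge\E[h\ell]-2\E_{\mu_+}\big[|\ell|\one\{f=-1\}\big]-2\E_{\mu_-}\big[|\ell|\one\{f=1\}\big]\ge\frac12-\frac28-\frac28=0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $d=\lceil6\sqrt n\rceil$ and $\rho=\lceil4\sqrt n\log_2n\rceil$. Lemma~\ref{lem:cosets}(a), with $s=1.5\,n^{3/4}\sqrt{\ln n}$, gives a code of dimension $\rho$ and distance greater than $k+d$. We have $2^\rho\ge n^{4\sqrt n}>\sum_{j\le8\sqrt n}\binom nj$. So part (b) gives $(k+d)$-wise independent distributions $\mu_+,\mu_-$ whose supports are at distance greater than $8\sqrt n$.

Call $x$ \emph{central} if $|S(x)|\le8\sqrt n$. Define $f(x)=1$ if and only if $x\ge y$ for some central $y$ in the support of $\mu_+$. This function is monotone, and it equals $1$ at the central points of the support of $\mu_+$. Two comparable central points are at distance at most $8\sqrt n$, so $f=-1$ at the central points of the support of $\mu_-$. By Chebyshev's inequality, the central points have probability at least $63/64$ under both distributions. Lemma~\ref{lem:mix} completes the proof.
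\end{proof}

In this construction $\E_{\mu_+}f-\E_{\mu_-}f>1.9$, which proves the second part of Proposition~\ref{prop:fool}.

\begin{remark}\label{rem:codes}
Suppose Theorem~\ref{thm:pos} held with $s=Kn^{3/4}$ in place of $n^{3/4}/100$. By the proof above, every linear code of distance at least $n/2-s+7\sqrt n$ would have dimension $O(K^{-2}(s^2/n)\log n)$. The linear programming bound \cite{MRRW,NS} gives $O((s^2/n)\log n)$ in this range. Extending Theorem~\ref{thm:pos} to unbounded $K$ would therefore improve that bound, for linear codes, by an unbounded factor.
\end{remark}

\section{A KKL Theorem for Influence}\label{sec:influence}

We turn to Theorem~\ref{thm:inf}. The case $k=n$ is \cite{KKL}, so let $k<n$, and put
$$M=\max_iI_i(f,\mu),\qquad\delta=\max\{1-k/n,\ n^{-3/5}\}.$$
Since $1-k/n\ge1/n$, we have $\delta^{1/3}\le(1-k/n)^{1/5}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
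\Var_\mu f\le C\Big(\frac{nM}{\ln n}+\delta^{1/3}\Big).
\end{equation}
We may assume that $M\le(\ln n)/n$ and that $\delta$ is below a small absolute constant, as otherwise \eqref{eq:goal} is trivial. In particular, $n$ is large.

For $a\in\R^n$ we use the normalized length $|a|=(\frac1n\sum_ia_i^2)^{1/2}$. Let $\nabla g=(D_ig)_i$, so that $\E|\nabla g|^2=\sum_T\frac{|T|}n\hat g(T)^2$. For $h:Q\to[0,\infty)$ define
$$J(h)=\E\big|\nabla\sqrt h\big|^2.$$

\subsection{The Exceptional Set}

Write $\chi=\chi_{[n]}$. By $k$-wise independence,
$$\varphi=1+\chi p\qquad\text{with }\deg p<\delta n.$$
The average of $\varphi$ over the edge $\{x,x^j\}$ is $\varphi_j(x)=1+\chi(x)D_jp(x)$. So most edges at $x$ have substantial weight unless $x$ belongs to the \emph{exceptional set}
$$B=\{x:|\nabla p(x)|>1/4\}.$$
Let $G_i(x)=1$ if $f(x)\ne f(x^i)$ and $x,x^i\notin B$, and let $G_i(x)=0$ otherwise. The first lemma says that $\mu$ sees the part of the boundary of $f$ that lies outside $B$.

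\begin{lemma}\label{lem:good}
$\E G_i\le24M$ for every $i$.
\end{lemma}

\begin{proof}
Let $\pi_j(x)=\varphi_j(x)\one\{f(x)\ne f(x^j)\}$, so that $\E\pi_j=I_j(f,\mu)\le M$. Suppose $G_i(x)=1$. At a point outside $B$, at most $n/4$ indices $j$ have $|D_jp|>1/2$. So at least $n/2-1\ge n/3$ indices $j\ne i$ satisfy both $\varphi_j(x)\ge1/2$ and $\varphi_j(x^i)\ge1/2$.

Fix such a $j$. If reversing coordinate $j$ changes $f$ at $x$ or at $x^i$, then $\pi_j(x)+\pi_j(x^i)\ge1/2$. Otherwise, reversing coordinate $i$ changes $f$ at $x^j$, and
$$\pi_i(x)+\pi_i(x^j)=\varphi_i(x)+\varphi_i(x^j)=\varphi_j(x)+\varphi_j(x^i)\ge1.$$
Hence $G_i(x)\le\frac6n\sum_j\big(\pi_j(x)+\pi_j(x^i)+\pi_i(x)+\pi_i(x^j)\big)$ for all $x$. Now take expectations.
\end{proof}

The second lemma is a Hardy-type inequality. It says that $B$ is small with respect to every slowly varying weight.

\begin{lemma}\label{lem:hardy}
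For every $h:Q\to[0,\infty)$, we have $\E[h\one_B]\le400\big(\delta\E h+J(h)\big)$.
\end{lemma}

\begin{proof}
Let $\deg g\le n/4$. We begin with a weighted form of the cubic argument behind the $2n/3$ bounds for correlation-immune functions and orthogonal arrays \cite{FDF,Kha}. The polynomial $g^2p(1-p^2)$ has degree less than $n$, so it is orthogonal to $\chi$. Thus
$$0\le\E\big[g^2\varphi\,(1-\chi p)^2\big]=\E\big[g^2(1-p^2)(1-\chi p)\big]=\E\big[g^2(1-p^2)\big].$$
That is,
\begin{equation}\label{eq:contract}
\norm{pg}\le\norm g\qquad\text{whenever }\deg g\le n/4.
\end{equation}

Write $g=\sum_{j\ge0}g_j$, where $g_j$ is the part of $g$ with degrees in $[j\delta n,(j+1)\delta n)$. The degrees occurring in $pg_j$ lie in $((j-1)\delta n,(j+2)\delta n)$, and each degree lies in at most three of these intervals. By \eqref{eq:contract},
$$\E|\nabla(pg)|^2\le3\sum_j(j+2)\delta\norm{g_j}^2\le3\E|\nabla g|^2+6\delta\norm g^2.$$
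Now $gD_ip=D_i(pg)-p(x^i)D_ig$. By \eqref{eq:contract} again, $\norm{p(x^i)D_ig}=\norm{pD_ig}\le\norm{D_ig}$. Therefore
$$\E\big[g^2|\nabla p|^2\big]\le8\E|\nabla g|^2+12\delta\norm g^2.$$

Finally, take $g=(\sqrt h)^{\le n/4}$. Then $\norm g^2\le\E h$, $\E|\nabla g|^2\le J(h)$ and $\norm{\sqrt h-g}^2\le4J(h)$. So
$$\E[h\one_B]\le32\E\big[g^2|\nabla p|^2\big]+8J(h)\le384\,\delta\E h+264J(h).\qedhere$$
\end{proof}

\subsection{A Local Variance Inequality}

Let $P_t$ be the noise operator that multiplies $\hat g(T)$ by $e^{-t|T|/n}$. It averages $g$ over independent reversals of the coordinates, each made with probability $(1-e^{-t/n})/2$. In particular it commutes with reversals. Put $V_t(g)=P_t(g^2)-(P_tg)^2$.

We recall some standard facts from the semigroup method \cite{BGL}. Differentiating $P_{t-s}\big((P_sg)^2\big)$ with respect to $s$ gives
\begin{equation}\label{eq:variance}
V_t(g)=2\int_0^tP_{t-s}|\nabla P_sg|^2\,ds.
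\end{equation}
By Jensen's inequality the integrand is at least $|\nabla P_tg|^2$. Hence, pointwise,
\begin{equation}\label{eq:gradient}
|\nabla P_tg|^2\le1/t\qquad\text{if }|g|\le1.
\end{equation}
The functional $J$ is invariant under reversals, and it is convex because $(\sqrt a-\sqrt b)^2$ is jointly convex. This gives the first of the following bounds. The second follows from the product rule for $D_i$.
\begin{equation}\label{eq:fisher}
J(P_th)\le J(h),\qquad J(h\theta^2)\le2J(h)+2\E\big[h|\nabla\theta|^2\big]\quad\text{for }\theta:Q\to[0,1].
\end{equation}

In the next lemma, two of the three terms carry the factor $\sqrt t$, where the Poincar\'e inequality would give $t$. This saving drives the induction that follows.

\begin{lemma}\label{lem:local}
Let $g:Q\to[-1,1]$, $A\subseteq Q$ and $a,b:Q\to[0,\infty)^n$. Suppose that for all $x$ and $i$,
$$|D_ig(x)|\le a_i(x)+b_i(x)+\one_A(x)+\one_A(x^i).$$
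Then for $t\ge1$, pointwise,
$$V_t(g)\le C\,P_t\big(\sqrt t\,|a|+t\,|b|^2+\sqrt t\,\one_A\big).$$
\end{lemma}

\begin{proof}
Let $\beta=P_s\one_A$. Since $\beta(x^i)\le\beta(x)+2|D_i\beta(x)|$, we have
$$|D_iP_sg|\le P_sa_i+P_sb_i+2\beta+2|D_i\beta|.$$
By Minkowski's inequality, $z=|\nabla P_sg|$ is at most $y_1+y_2$, where
$$y_1=P_s(|a|+2\cdot\one_A),\qquad y_2=P_s|b|+2|\nabla\beta|.$$
From $z^2\le zy_1+(z^2+y_2^2)/2$ and \eqref{eq:gradient} we get
$$z^2\le2zy_1+y_2^2\le2s^{-1/2}P_s(|a|+2\cdot\one_A)+2P_s|b|^2+8|\nabla P_s\one_A|^2.$$
Insert this in \eqref{eq:variance}, and apply \eqref{eq:variance} also to $\one_A$. The result is
$$V_t(g)\le8\sqrt t\,P_t(|a|+2\cdot\one_A)+4t\,P_t|b|^2+8V_t(\one_A).$$
Since $V_t(\one_A)\le P_t\one_A$, the lemma follows.
\end{proof}

\subsection{Induction on Scales}

Let $u_t=P_tf$, and let $g_t$ be $4u_t$ truncated to the interval $[-1,1]$. Define
$$N_t=\{|u_t|\le1/2\},\qquad A_t=\{P_t\one_B\ge1/24\},\qquad b_{t,i}=\one\{P_tG_i\ge1/24\}.$$
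At scale $t$, the set $N_t$ is where the outcome is undecided, and $A_t$ is where the exceptional set is dense. Lemma~\ref{lem:good} and Markov's inequality give $\E b_{t,i}\le CM$.

\begin{lemma}\label{lem:scale}
For all $t>0$, all $x$ and $i$, and all $h:Q\to[0,1]$,
\begin{align}
|D_ig_t(x)|&\le4|D_iu_t(x)|\one_{N_t}(x)+b_{t,i}(x)+\one_{A_t}(x)+\one_{A_t}(x^i),\label{eq:split}\\
\E[h\one_{A_t}]&\le C\big(J(h)+t^{-1}\E h\big).\label{eq:A}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:split} is clear if $x\in N_t$ or $D_ig_t(x)=0$. Otherwise, say $u_t(x)>1/2$. Then $u_t(x^i)<1/4$, so
$$1/8<|D_iu_t(x)|\le P_t|D_if|(x)\le P_tG_i(x)+P_t\one_B(x)+P_t\one_B(x^i).$$
One of the last three terms exceeds $1/24$. As $|D_ig_t|\le1$, this proves \eqref{eq:split}.

For \eqref{eq:A}, let $\theta$ be $48P_t\one_B-1$ truncated to $[0,1]$, and let $h'=h\theta^2\ge h\one_{A_t}$. By Lemma~\ref{lem:hardy} and \eqref{eq:fisher},
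$$\tfrac1{48}\E h'\le\E[h'P_t\one_B]=\E[(P_th')\one_B]\le400\big(\delta\E h'+J(h')\big).$$
Since $\delta$ is small, $\E h'\le CJ(h')$. By \eqref{eq:gradient} and \eqref{eq:fisher}, $J(h')\le2J(h)+Ct^{-1}\E h$.
\end{proof}

The next lemma is the main step. At the scale $1/\delta$ it follows from the Hardy-type inequality. It then passes to larger scales, with errors that form a geometric series.

\begin{lemma}\label{lem:induction}
There are absolute constants $K\geq8$ and $C_2$ with the following property. Put $t_j=K^j/\delta$ and $\eps_j=\delta^{1/3}+K^{2/3}\sum_{l<j}t_l^{-1/3}$. Then for every $j\ge0$ and every $h:Q\to[0,1]$, with $t=t_j$,
\begin{align}
\E\big[h(1-|u_t|)\big]&\le\eps_j\E h+t^{2/3}J(h)+C_2tM,\label{eq:ind}\\
\E[h\one_{N_t}]&\le256\big(t^{-1/3}\E h+t^{2/3}J(h)+C_2tM\big).\label{eq:N}
\end{align}
\end{lemma}

\begin{proof}
In this proof, the constants $C$ and $C_1$ do not depend on $K$ or $C_2$. We have $\eps_j\le(1+2K^{2/3})\delta^{1/3}$. Once $K$ is fixed, we may take $\delta$ small enough that $\eps_j\le1/8$ for all $j$.

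\emph{Inequality \eqref{eq:ind} implies \eqref{eq:N}.} Let $\theta$ be $3-4|u_t|$ truncated to $[0,1]$, and let $h'=h\theta^2\ge h\one_{N_t}$. On the support of $h'$ we have $1-|u_t|\ge1/4$. Apply \eqref{eq:ind} to $h'$, and use \eqref{eq:gradient} and \eqref{eq:fisher}:
$$\tfrac14\E h'\le\tfrac18\E h'+t^{2/3}\big(2J(h)+32t^{-1}\E h\big)+C_2tM.$$
This gives \eqref{eq:N}. It remains to prove \eqref{eq:ind}, which we do by induction on $j$.

\emph{The base.} Let $t=1/\delta$. Lemma~\ref{lem:local}, with $g=f$, $a=0$, $b=G=(G_i)_i$ and $A=B$, gives
$$1-|u_t|\le V_t(f)\le CP_t\big(t|G|^2+\sqrt t\,\one_B\big).$$
Multiply by $h$ and take expectations. By Lemma~\ref{lem:good}, and Lemma~\ref{lem:hardy} applied to $P_th$,
$$\E\big[h(1-|u_t|)\big]\le C\sqrt\delta\,\E h+C\sqrt t\,J(h)+CtM.$$
This implies \eqref{eq:ind} when $\delta$ is small and $C_2$ is large.

\emph{The step.} Assume \eqref{eq:ind} for $t=t_j$, and put $t'=(K-1)t$, so that $u_{Kt}=P_{t'}u_t$. Fix $x$, and choose $\xi\in\{-1,1\}$ with $\xi P_{t'}g_t(x)\ge0$. Then
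$$1-|u_{Kt}(x)|\le P_{t'}(1-\xi u_t)(x)\le P_{t'}\big(1-|u_t|+2\cdot\one\{\xi u_t<0\}\big)(x).$$
If $\xi u_t(y)<0$ and $y\notin N_t$, then $g_t(y)=-\xi$, and so $|g_t(y)-P_{t'}g_t(x)|\ge1$. Chebyshev's inequality now gives, pointwise,
$$1-|u_{Kt}|\le P_{t'}(1-|u_t|)+2P_{t'}\one_{N_t}+2V_{t'}(g_t).$$
We bound the last term by Lemma~\ref{lem:local}, using the decomposition \eqref{eq:split}. By \eqref{eq:gradient}, the first term of that decomposition has length at most $4t^{-1/2}\one_{N_t}$. Hence
$$1-|u_{Kt}|\le P_{t'}\Big(1-|u_t|+C\sqrt K\,\one_{N_t}+CKt\,|b_t|^2+C\sqrt{Kt}\,\one_{A_t}\Big).$$
Multiply by $h$, take expectations, and move $P_{t'}$ onto $h$. The weight $P_{t'}h$ takes values in $[0,1]$, has mean $\E h$, and satisfies $J(P_{t'}h)\le J(h)$. Applying \eqref{eq:ind}, \eqref{eq:N} and \eqref{eq:A} to it, and using $\E|b_t|^2\le CM$, we obtain
$$\E\big[h(1-|u_{Kt}|)\big]\le\eps_j\E h+C_1\sqrt K\big(t^{-1/3}\E h+t^{2/3}J(h)+C_2tM\big)+C_1KtM.$$
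Choose $K\ge8$ with $C_1\sqrt K\le K^{2/3}$, and take $C_2\ge2C_1$. Since $K^{2/3}\le K/2$, the right side is at most $\eps_{j+1}\E h+(Kt)^{2/3}J(h)+C_2KtM$. This is \eqref{eq:ind} for $j+1$.
\end{proof}

\subsection{Influence -- Positive Result}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Since $t_0\le n^{3/5}$, we can choose $t=t_j$ in $[n^{0.9},Kn^{0.9}]$. Write $u=u_t$ and $g=g_t$. Taking $h=1$ in \eqref{eq:ind}, \eqref{eq:N} and \eqref{eq:A} gives
\begin{equation}\label{eq:top}
\E(1-|u|)\le C(\delta^{1/3}+tM),\qquad\Pr[N_t]\le C(t^{-1/3}+tM),\qquad\Pr[A_t]\le C/t.
\end{equation}
Recall that $M\le(\ln n)/n$. By \eqref{eq:split}, each $D_ig$ is supported on a set of measure at most $Cn^{-0.1}\ln n\le n^{-1/20}$. Also $|\nabla g|^2\le16/t$ everywhere, and $|D_ig|$ is unchanged by reversing coordinate $i$. Splitting according to the four cases in \eqref{eq:split}, we get
$$\E|\nabla g|^2\le\frac{16}t\big(\Pr[N_t]+2\Pr[A_t]\big)+\E|b_t|^2\le C(M+t^{-4/3}).$$
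Since $nt^{-4/3}\le n^{-1/5}\le\delta^{1/3}$, Lemma~\ref{lem:kkl} yields
\begin{equation}\label{eq:varg}
\Var g\le C\Big(\frac{nM}{\ln n}+\delta^{1/3}\Big).
\end{equation}

We pass from $g$ to $f$. The function $g$ has the sign of $u$, and $|u|\le|g|\le1$. So $(u-g)^2\le1-|u|$, and
\begin{equation}\label{eq:varf}
\Var f=\Var u+\E(1-u^2)\le2\Var g+4\E(1-|u|).
\end{equation}

Last, we pass from the uniform distribution to $\mu$. Let $p'=\frac1n\sum_jD_jp$. Then $\norm{p'}\le\delta\norm p\le\delta$ by \eqref{eq:contract}, and $\varphi\le\frac2n\sum_j\varphi_j=2+2\chi p'$. So $\mu(F)\le2\Pr[F]+2\delta$ for every $F\subseteq Q$. Taking $F$ to be the smaller of the two level sets of $f$, we get
$$\Var_\mu f\le4\mu(F)\le4\Var f+8\delta.$$
Together with \eqref{eq:top}, \eqref{eq:varg}, \eqref{eq:varf} and $t\le n/\ln n$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
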